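\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}

\title{Best Possible Guarantees for the Time Decomposition\\ of District Heating Networks with Storages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

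\begin{abstract}
\noindent
Thermal storages couple the time steps of the nonconvex stationary model of a district heating network. Pfetsch, Rehlich, Steinke, and Ulbrich proposed to solve the steps separately and to schedule the storages afterwards. They stated that this is optimal if each storage is parallel to an unrestricted heating. We show that the method can lose almost the entire revenue of the storages, and we determine what time decomposition can achieve in this setting.

We eliminate the storages by a closed formula and give checkable conditions under which one stationary problem per time step yields a global optimum. Without these conditions, polynomially many stationary problems with adjusted heat prices yield a feasible solution of cost at most $\OPT+\gamma_nW^\star+\varepsilon$. Here $W^\star$ is the storage revenue in an optimal solution and $\gamma_n=n^ne^{-n}/n!$, where no storage can be emptied in fewer than $n$ steps. The coefficient $\gamma_1=1/e$ is always valid, whatever the topology, the horizon, and the number of storages. For every $n$, the coefficient $\gamma_n$ is best possible unless $\mathrm P=\mathrm{NP}$, even if the stationary problems are easy. For a fixed number of storages, the error can be reduced to any $\varepsilon>0$, whereas exact optimization is NP-hard with a single storage.
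\end{abstract}

\section{Introduction}

District heating networks (DHNs) increasingly draw on several heat sources whose prices vary over the day. Thermal storages allow heat to be produced when it is cheap and delivered later. They also make operational planning much harder. A single time step already leads to a nonconvex mixed-integer nonlinear program, and the fill levels of the storages join all steps into one problem. It is therefore important to know how well the coupled problem can be solved by a global solver that handles only one step at a time.

Nonlinear DHN models have been optimized in dynamic \cite{KMS} and stationary form \cite{Hari}, and for storage sizing \cite{SB}. For convex models, storage scheduling by prices and value functions is well understood, see, e.g., \cite{Cruise,Girard}. Time decomposition is also used for unit commitment with storage \cite{BRR}. For general separable nonconvex problems, the Shapley--Folkman lemma bounds the duality gap \cite{AE,UB}, but these bounds grow with the number of coupling constraints, hence with the horizon and the number of storages. The closest work is that of Pfetsch, Rehlich, Steinke, and Ulbrich \cite{PRSU}. They develop a global solver for one step and a two-stage method for several steps: optimize the network without storages, then split the output of each plant between its heating and its storage. Their Corollary~13 states that this is optimal if the storages are parallel to unrestricted heatings. That statement needs a further hypothesis, because a storage cannot deliver more heat than the network takes from its plant. Example~\ref{ex:fail} shows that almost the whole storage revenue can be lost.

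We replace this result by one that holds for all storage sizes and is best possible. The contributions are:
(i)~a closed formula for the optimal storage revenue $W$, which removes the storages from the model;
(ii)~conditions under which one stationary problem per step gives a global optimum, covering both the method of \cite{PRSU} and instances on which it fails (Theorem~\ref{thm:exact});
(iii)~as the main result, a decomposition into polynomially many stationary problems that returns a feasible solution with
\[
  \text{cost}\;\le\;\OPT+\gamma_nW^\star+\varepsilon,
  \qquad \gamma_n=\frac{n^ne^{-n}}{n!}\le\frac1{\sqrt{2\pi n}},
\]
where $W^\star$ is the revenue in an optimal solution and emptying a storage takes at least $n\ge1$ steps (Theorem~\ref{thm:main});
(iv)~an $\varepsilon$-optimal decomposition for a fixed number of storages (Theorem~\ref{thm:few}); and
(v)~matching hardness results (Theorem~\ref{thm:hard}).
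Thus the worst-case loss drops from the whole storage revenue to the fraction $1/e$ of it, and no efficient decomposition can do better unless $\mathrm P=\mathrm{NP}$.

The constant $\gamma_n$ is known from correlation gaps \cite{Yan} and maximum multi-coverage \cite{BFGG,BFF}, and our rounding analysis uses the Poisson comparison of \cite{BFGG,BFF}. Guarantees that lose a factor only on the nonlinear part of an objective appear in \cite{SVW}. Our lower bound starts from a hardness theorem of Barman, Fawzi, and Ferm\'e \cite{BFF}, which extends that of Feige \cite{Feige}. The new steps are the two reductions: the nonlinear storage problem has a coverage structure, and the network equations can express every such coverage problem.

Section~\ref{sec:model} states the model and the assumptions, including one technical condition that is not listed in \cite{PRSU}. The storages are eliminated in Section~\ref{sec:prop}. Section~\ref{sec:decomp} contains the decomposition methods and Section~\ref{sec:limits} the lower bounds. Open questions are collected in Section~\ref{sec:concl}.

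\section{Mathematical Modeling of Heating Networks with Storages}
\label{sec:model}

We use the model of \cite{PRSU}, in units in which the specific heat capacity is~$1$. We write $[N]=\{1,\dots,N\}$ for the time steps, $\xi^+=\max\{\xi,0\}$, and $q(I)=\sum_{t\in I}q_t$ for a sequence $q$.

\subsection{Heating Networks}

The supply graph $G^S$ is a connected simple directed graph. The return graph is a copy with reversed arcs and the same pipe parameters. The arcs of both graphs form the set $A^P$ of \emph{pipes}. Corresponding nodes $v^S$ and $v^R$ are joined either by a \emph{heating arc} $(v^R,v^S)\in A^H$ or by a \emph{demand arc} $(v^S,v^R)\in A^D$, where $A^D\neq\emptyset$. They lie at the same height, so the hydrostatic term can be absorbed into the pressure. In addition, there is a set $A^C$ of $k$ \emph{storage arcs} from the return to the supply part, with capacities $C_a\ge0$.

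\subsection{Hydraulic and Thermal Constraints}

A \emph{state} of step $t$ consists of mass flows $m_a$, pressures $p_v$, node temperatures $T_v$, and outlet temperatures $T_a^-$. The inlet temperature $T_a^+$ is that of the node from which the water enters $a$. For a pipe or storage without flow, either end may be chosen. All temperatures are at least the ambient temperature $\tau$, and consumers release water at a fixed temperature $\Tl>\tau$. At every node $v$, mass flow is conserved and
\begin{equation}\label{eq:mix}
  \sum_{a\text{ carries flow into }v}|m_a|\,(T_a^--T_v)=0 .
\end{equation}
An arc $a=(u,v)$ satisfies, according to its type,
\begin{align}
  &p_u-p_v=\zeta_am_a|m_a|,\quad |m_a|\le\overline m_a && a\in A^P,\label{eq:hyd}\\
  &|m_a|\,(T_a^--\tau)=(|m_a|-\kappa_a)(T_a^+-\tau) && a\in A^P,\label{eq:loss}\\
  &m_a\ge0,\quad T_a^-=\Tl,\quad m_a(T_u-\Tl)=D_{a,t},\quad p_u-p_v\ge\underline{\Delta p} && a\in A^D,\label{eq:dem}\\
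  &m_a\ge0,\quad g_a:=m_a(T_a^--T_u)\ge0,\quad T_a^-\le\Tu_a,\quad (p_v-p_u)m_a\ge0 && a\in A^H,\label{eq:heat}\\
  &S_a:=|m_a|\,(T_a^+-T_a^-),\quad S_am_a\le0,\quad |m_a|\le\overline m_a && a\in A^C.\label{eq:sto}
\end{align}
Here $\zeta_a>0$ is the resistance, $\kappa_a\ge0$ the heat loss coefficient, $D_{a,t}\ge0$ the demand, and $\underline{\Delta p}>0$. The heat production $g_a$ is $-\dot Q_a$ in \cite{PRSU}; at heatings without a storage it may have an upper bound. The quantity $S_a$ is the heat put into storage $a$. The pressure is fixed at one node. Pressures and temperatures have finite bounds, so the states form a compact set. In our examples these bounds are taken large enough to be inactive.

\subsection{Resulting Optimization Model}

Let $c_{a,t}$ be the heat price, and let $\chi_{a,t}$ be the electricity price divided by the pump efficiency and the density of water. The cost of a state of step $t$ is
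\[
  \sum_{a\in A^H}c_{a,t}\,g_a+\sum_{a=(u,v)\in A^H\cup A^C}\chi_{a,t}\,(p_v-p_u)\,m_a .
\]
The storages start full. Problem (P) asks for one state per step, of minimum total cost, such that
\begin{equation}\label{eq:level}
  0\le C_a+\sum_{\ell=1}^tS_{a,\ell}\le C_a\qquad\text{for all }a\in A^C,\ t\in[N].
\end{equation}
We assume that (P) is feasible and denote its value by $\OPT$. Unless stated otherwise, the following holds throughout.

\begin{assumption}\label{ass}
Every storage $a=(r,s)\in A^C$ satisfies:
\begin{enumerate}[i),itemsep=0ex,topsep=0.5ex]
\item It is parallel to a heating $h(a)$ of its own, with unrestricted production and prices $c_{a,t}:=c_{h(a),t}\ge0$.
\item The node $s$ is a leaf of $G^S$, and its pipe may only carry flow away from $s$.
\item $\chi_{a,t}=\chi_{h(a),t}$ for all $t$.
\item States must satisfy $\Tl\le T_s\le\Tu_{h(a)}$. The bound $\overline m_a$ is at least the flow bound of the pipe at $s$ and at least $C_a/(\Tl-\tau)$.
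\end{enumerate}
\end{assumption}

We call $a$ together with $h(a)$ a \emph{plant}. For nonnegative prices, Conditions i)--iii) follow from \cite[Assumption~7]{PRSU}, which also requires a common efficiency for all pumps and a storage at every heating. Condition iv) is not listed there. It formalizes the ideal storage described in that paper, which has no rate limit and is charged only by its own heating. The upper bound on $T_s$ is also needed in the proof of \cite[Lemma~9]{PRSU}.

\section{Properties of Heating Networks with Parallel Storages}
\label{sec:prop}

In this section we reduce (P) to a problem over states without storage operation.

\subsection{Flows, Pressures, and Temperatures}

Part (a) of the first lemma is \cite[Theorem~6]{PRSU}. We include the standard monotonicity argument for it.

\begin{lemma}\label{lem:basic}
In every state the following holds.
\begin{enumerate}[(a),itemsep=0ex,topsep=0.5ex]
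\item Corresponding supply and return pipes carry the same flow.
\item $p_{v^S}-p_{v^R}\ge\underline{\Delta p}$ for every node $v$.
\item Water flowing in a return pipe has temperature at most $\Tl$. Water flowing in a supply pipe has temperature at most $\max_{a\in A^H}\Tu_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View both flows $m^S$, $m^R$ as vectors on $G^S$. By flow conservation, $m^S-m^R$ is a circulation. By \eqref{eq:hyd}, $\zeta_a(m^S_a|m^S_a|-m^R_a|m^R_a|)$ is the drop of the potential $p_{v^S}+p_{v^R}$ along $a$. Hence
\[
  \sum_a\zeta_a\big(m^S_a|m^S_a|-m^R_a|m^R_a|\big)\big(m^S_a-m^R_a\big)=0 .
\]
Each term is positive unless $m^S_a=m^R_a$.

(b) The potential $p_{v^S}-p_{v^R}$ drops by $2\zeta_am_a|m_a|$ along $a$. Let $Z$ be the set of supply nodes at which it is minimal. If $Z$ contains all nodes, it contains a consumer. Otherwise, all pipes between $Z$ and its complement carry flow into $Z$. Heatings and plants do not remove water from the supply part, so $Z$ again contains a consumer. Now apply \eqref{eq:dem}.

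(c) By \eqref{eq:loss}, pipes do not warm the water, and by \eqref{eq:hyd}, it flows towards lower pressure. A return node that feeds a pipe does not belong to a plant, so it receives water only from pipes and its demand arc. A supply node that feeds a pipe either belongs to a plant, where iv) applies, or receives water only from pipes and its heating. Both claims follow from \eqref{eq:mix} by induction in order of decreasing pressure.
\end{proof}

\subsection{Separation of Network and Storages}

Let $X_t$ be the set of states of step $t$ in which all storage flows vanish. For $x\in X_t$, let $f_t(x)$ be its cost and $q_a(x):=g_{h(a)}\ge0$ the \emph{output} of plant $a$. The energy balance in the next proof follows \cite[Lemma~9]{PRSU}.

\begin{lemma}\label{lem:plant}
Let $S_a\le C_a$ for $a\in A^C$. Step $t$ has a state with storage powers $(S_a)$ and cost $\phi$ if and only if there is $x\in X_t$ with
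\[
  S_a\ge-q_a(x)\quad\text{for all }a\in A^C,\qquad \phi=f_t(x)+\sum_{a\in A^C}c_{a,t}S_a .
\]
\end{lemma}

\begin{proof}
We modify one plant $a=(r,s)$, $h=h(a)$ at a time. We keep all pressures, the temperature $T_s$, and the total flow $M=m_h+m_a\ge0$. Then the pump costs do not change by iii), and the pump constraint in \eqref{eq:heat} holds by Lemma~\ref{lem:basic}(b). It suffices to convert the states in both directions such that $g_h=q_a(x)+S_a$. Let $T^{\rm in}$ be the outlet temperature of the return pipe at $r$.

Consider a state with storages. If $m_a\ge0$, then \eqref{eq:mix} at $s$ and $r$ gives
\[
  g_h-S_a=m_hT_h^-+m_aT_a^--MT_r=M(T_s-T^{\rm in}).
\]
If $m_a=-w<0$, then $T_h^-=T_s$ and $(M+w)T_r=MT^{\rm in}+wT_a^-$, so that
\[
  g_h-S_a=(M+w)(T_s-T_r)-w(T_s-T_a^-)=M(T_s-T^{\rm in}).
\]
This quantity is nonnegative by Lemma~\ref{lem:basic}(c) and iv). We obtain $x$ by setting $m_a=0$, $m_h=M$, $T_h^-=T_s$ and, if $M>0$, $T_r=T^{\rm in}$.

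Conversely, let $x\in X_t$ and $q=q_a(x)$. For $S_a=0$ nothing changes. If $-q\le S_a<0$, route the fraction $|S_a|/q$ of $M$ through the storage, with outlet temperature $T_s$. If $S_a>0$, put $w=S_a/(T_s-\tau)\le\overline m_a$ and
\[
  m_a=-w,\quad T_a^-=\tau,\quad m_h=M+w,\quad T_h^-=T_s,\quad T_r=\frac{MT^{\rm in}+w\tau}{M+w}.
\]
In both cases \eqref{eq:mix}, \eqref{eq:heat}, and \eqref{eq:sto} hold with $g_h=q+S_a$. The value $T_r$ can enter the equation of the return pipe only if $M=0$. If it was changed in that case, it now equals $\tau$, and \eqref{eq:loss} holds.
\end{proof}

\subsection{A Formula for the Storage Revenue}

Fix a storage, drop its index, and set $c_0=c_{N+1}=0$. For $I=\{i,\dots,j\}\subseteq[N]$ let
\[
  w_I:=\min_{t\in I}c_t-\max\{c_{i-1},c_{j+1}\}.
\]
We call $I$ a \emph{price interval} if $w_I>0$. The inclusion-minimal price intervals are the \emph{peaks}. For $\rho\ge0$, the set $I$ is a maximal interval of $\{t:c_t>\rho\}$ exactly if $\max\{c_{i-1},c_{j+1}\}\le\rho<\min_{t\in I}c_t$. Integration over $\rho$ therefore gives, with sums over price intervals,
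\begin{equation}\label{eq:layer}
  c_t=\sum_{I\ni t}w_I,\qquad \sum_Iw_I=\sum_{t=1}^N(c_t-c_{t-1})^+ .
\end{equation}
A price interval is determined by any one of its cheapest steps, so there are at most $N$ of them.

Scheduling one storage for given outputs is a classical refueling problem with a greedy solution, see, e.g., \cite{KMM}. We need its value as a function of the outputs.

\begin{lemma}\label{lem:schedule}
Let $q_1,\dots,q_N\ge0$. The minimum of $\sum_tc_tS_t$ subject to \eqref{eq:level} and $S_t\ge-q_t$ for all $t$ is
\[
  -\sum_Iw_I\min\{C,q(I)\}.
\]
A minimizer can be found in polynomial time. If $C$ and all $q_t$ are integer multiples of some $\delta>0$, then so are the entries of this minimizer.
\end{lemma}

\begin{proof}
By \eqref{eq:layer}, the objective is $\sum_Iw_IS(I)$. Every feasible $S$ has $S(I)\ge-q(I)$. It also has $S(I)\ge-C$, because $S(I)$ is a difference of two fill levels. We construct a schedule with $S(I)\le-\min\{C,q(I)\}$ for all price intervals at once.

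Let $\sigma_t=q_1+\dots+q_t$. For $\xi\in(C,\sigma_N]$, the set
\[
  R(\xi)=\{\ell\in[N]:\sigma_{\ell-1}<\xi\le\sigma_\ell+C\}
\]
is nonempty. Assign $\xi$ to the earliest cheapest step in $R(\xi)$. Let $g_t$ be the length of the set assigned to $t$, and put $S_t=g_t-q_t$. The assignment changes only at the points $\sigma_\ell$ and $\sigma_\ell+C$, which gives the last two claims.

Let $E_t$ consist of $(0,C]$ and the points assigned to the steps $1,\dots,t$. Then $(0,\sigma_t]\subseteq E_t\subseteq(0,\sigma_t+C]$. The fill level after step $t$ is the length of $E_t$ minus $\sigma_t$, so \eqref{eq:level} holds.

Suppose that $\xi$ is assigned to a step of the price interval $I=\{i,\dots,j\}$. If $i>1$, the cheaper step $i-1$ is not in $R(\xi)$, which forces $\xi>\sigma_{i-1}+C$. If $j<N$, then $j+1\notin R(\xi)$ forces $\xi\le\sigma_j$. For $i=1$ and $j=N$, respectively, these inequalities hold by the choice of $\xi$. Hence $g(I)\le(q(I)-C)^+$, that is, $S(I)\le-\min\{C,q(I)\}$.
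\end{proof}

Storages of capacity $0$ have $S_{a,t}=0$ and are omitted from all sums below. Let $\J$ be the set of pairs $j=(a,I)$ of a storage and one of its price intervals, so $|\J|\le kN$. Write $w_j$ for the weight of $I$ and $C_j:=C_a$. For $x=(x_t)\in X:=X_1\times\dots\times X_N$ define
\begin{gather*}
  y_a(x_t):=\min\{q_a(x_t),C_a\},\qquad y_j(x):=\sum_{t\in I}y_a(x_t),\\
  f(x):=\sum_tf_t(x_t),\qquad W(x):=\sum_{j\in\J}w_j\min\{C_j,y_j(x)\},\qquad F(x):=f(x)-W(x).
\end{gather*}
Truncating the outputs at $C_a$ does not change $\min\{C_a,q(I)\}$. Thus $W(x)$ is the \emph{storage revenue}: the value of the discharged heat minus the cost of the charged heat under a best schedule. Lemmas~\ref{lem:plant} and~\ref{lem:schedule} give the following.

\begin{corollary}\label{cor:reform}
We have $\OPT=\min_{x\in X}F(x)$. From any $x\in X$, a feasible solution of {\rm(P)} of cost $F(x)$ can be computed in polynomial time.
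\end{corollary}

We will use the constants
\[
  \overline W:=\sum_{j\in\J}w_jC_j=\sum_aC_a\sum_t(c_{a,t}-c_{a,t-1})^+,\qquad
  B:=\sum_{j=(a,I)\in\J}w_j|I|\,C_j=\sum_aC_a\sum_tc_{a,t},
\]
where the equalities follow from \eqref{eq:layer}. Note that $W(x)\le\overline W\le B$.

\section{Decomposition Approach with Adjusted Prices}
\label{sec:decomp}

The first stage in \cite{PRSU} minimizes $f$ and ignores $W$. We begin by showing what this can cost.

\begin{example}\label{ex:fail}
Let $N=1$ and $0<\eta<1$. A consumer with demand $1$ is joined to two plants by pipes with $\kappa=0$, and pumping is free. The heat prices are $1$ and $1+\eta$, and the storage capacities are $\eta$ and $1$. The possible outputs are all $q_1,q_2\ge0$ with $q_1+q_2=1$. The function $f$ is minimized by a state without flow through plant~2. Every feasible solution that keeps these pipe flows costs at least $1-\eta$. Serving the consumer from storage~2, however, gives $\OPT=0$, with revenue $1+\eta$. As $\eta\to0$, the loss approaches the entire revenue.

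This instance satisfies \cite[Assumption~7]{PRSU}, and the argument does not depend on Condition~iv). It therefore contradicts \cite[Corollary~13]{PRSU}. The second-stage model there omits the sign constraint $g_{h(a)}\ge0$, so its solutions need not be feasible for (P). If the constraint is added, the solution constructed in \cite[Lemma~11]{PRSU} can violate it.
\end{example}

\subsection{Models of the Decomposition Approach}

For $\theta\in[0,1]^\J$ and $t\in[N]$, consider the stationary problem
\begin{equation}\label{eq:D}\tag{$\mathrm D_t(\theta)$}
  \min_{x_t\in X_t}\ f_t(x_t)-\sum_a\pi_{a,t}\,y_a(x_t),
  \qquad \pi_{a,t}:=\sum_{j=(a,I):\,t\in I}\theta_jw_j\in[0,c_{a,t}].
\end{equation}
This is the storage-free problem in which the first $C_a$ units of heat at plant $a$ are discounted by $\pi_{a,t}$. Since $\pi_{a,t}\ge0$, it needs only one additional continuous variable per plant, bounded above by $q_a$ and $C_a$. A \emph{round} solves these $N$ independent problems for one $\theta$. The first stage of \cite{PRSU} is the round with $\theta=0$.

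\subsection{Optimality after One Round}

Suppose that bounds $y^{\min}_{a,t}\le y_a(x_t)\le y^{\max}_{a,t}$ on $X_t$ are known; $0$ and $C_a$ are always valid. For $j=(a,I)$ put
\[
  l_j:=\big(C_a-y^{\min}_a(I)\big)^+,\qquad u_j:=\big(y^{\max}_a(I)-C_a\big)^+ .
\]
We call $j$ \emph{critical} if both numbers are positive. In this case the bounds leave open whether the output during $I$ is below or above the capacity.

\begin{theorem}\label{thm:exact}\
\begin{enumerate}[(a),itemsep=0ex,topsep=0.5ex]
\item We have $\OPT\ge\min f-\overline W$. Equality holds if and only if some minimizer $x$ of $f$ has $\sum_{t\in I}q_a(x_t)\ge C_a$ for every storage $a$ and each of its peaks $I$. Every such $x$ is optimal.
\item Let $x$ result from the round with $\theta_j=l_j/(l_j+u_j)$, where $0/0:=0$. Then
\[
  F(x)\le\OPT+\sum_{j\text{ critical}}w_j\,\frac{l_ju_j}{l_j+u_j}.
\]
In particular, $x$ is optimal if no pair is critical.
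\end{enumerate}
\end{theorem}

\begin{proof}
With $\xi_j(x):=C_j-y_j(x)$ we have $F=f-\overline W+\sum_jw_j\xi_j^+$. The last sum is nonnegative. Since every price interval contains a peak, it vanishes exactly under the condition in (a). This proves (a).

The result $x$ of a round minimizes $f-\overline W+\sum_jw_j\theta_j\xi_j$ over $X$, and this function is at most $F$. Therefore
\begin{equation}\label{eq:cert}
  F(x)-\OPT\le\sum_jw_j\big(\xi_j(x)^+-\theta_j\xi_j(x)\big).
\end{equation}
Now $\xi_j(x)\in[-u_j,l_j]$. For the choice in (b), the convex function $\xi\mapsto\xi^+-\theta_j\xi$ has the value $l_ju_j/(l_j+u_j)$ at both ends of this interval.
\end{proof}

Part (a) supplies a hypothesis under which the first stage of \cite{PRSU} is exact. Part (b) also covers large storages. For instance, it solves Example~\ref{ex:fail}. Inequality \eqref{eq:cert} provides a certificate for every other round as well.

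\subsection{A Guarantee for All Instances}

An integer $n\ge1$ is \emph{admissible} if $y_a(x_t)\le C_a/n$ for all $a$, $t$, and $x_t\in X_t$. Because of the truncation, $n=1$ is always admissible. A larger $n$ means that no storage can release more than the fraction $1/n$ of its capacity in one step. Fix an admissible $n$ and put $\alpha:=1-\gamma_n$. We may assume $J:=|\J|\ge1$, since otherwise $F=f$.

We first compute good probability distributions on the states. We use the following guarantee for the ellipsoid method \cite[Section~2.2]{Bubeck}. Let $d$ be continuous and concave on $[0,1]^J$ with $|d-d(0)|\le B$, and let an oracle return a value and a supergradient at any point of the cube. After $O(J^2\log(2+JB/\varepsilon))$ queries, the best queried value is within $\varepsilon$ of $\max d$. The queries depend on $d$ only through the answers of the oracle.

\begin{lemma}\label{lem:relax}
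For $\varepsilon>0$, one can compute finitely supported distributions $\lambda_t$ on $X_t$, using $O(J^2\log(2+JB/\varepsilon))$ rounds and one linear program, such that $\bar f_t:=\E_{\lambda_t}f_t$ and $\bar y_{a,t}:=\E_{\lambda_t}y_a$ satisfy
\begin{equation}\label{eq:relax}
  \sum_t\bar f_t-\alpha\sum_{j=(a,I)}w_j\min\{C_a,\bar y_a(I)\}\le\min_{x\in X}\big(f(x)-\alpha W(x)\big)+\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
  d(\theta):=\min_{x\in X}\Big(f(x)-\alpha\sum_jw_j\big(\theta_jy_j(x)+(1-\theta_j)C_j\big)\Big)
\]
is concave and at most $\min(f-\alpha W)$. The round for $\alpha\theta$ yields a minimizer $x$, hence the value $d(\theta)$ and the supergradient $(\alpha w_j(C_j-y_j(x)))_j$. For every $x\in X$, this vector has $\ell_1$-norm at most $B$.

Run the ellipsoid method, and let $\hat X_t\subseteq X_t$ be the set of states found for step $t$. Define $\hat d$ like $d$, with the minimum taken over $\hat X_1\times\dots\times\hat X_N$. All answers of the oracle are also correct for $\hat d$, and $|\hat d-\hat d(0)|\le B$. The run is thus a valid run for $\hat d$, and
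\[
  \max\hat d\le\max_{\theta\text{ queried}}d(\theta)+\varepsilon\le\min(f-\alpha W)+\varepsilon .
\]
By the minimax theorem, $\max\hat d$ is the minimum of the left-hand side of \eqref{eq:relax} over all distributions $\lambda_t$ on $\hat X_t$. This minimization is a linear program.
\end{proof}

The next lemma is known, see \cite{BFGG,BFF}. We give the short proof for completeness.

\begin{lemma}\label{lem:poisson}\
\begin{enumerate}[(a),itemsep=0ex,topsep=0.5ex]
\item If $\varphi\colon[0,\infty)\to\mathbb R$ is bounded and concave and $Y\in[0,1]$ has mean $p$, then $\E\varphi(Y)\ge\E\varphi(\Ber(p))\ge\E\varphi(\Poi(p))$.
\item If $Z$ is a sum of independent Bernoulli variables, then $\E\min\{n,Z\}\ge\alpha\min\{n,\E Z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The affine function that agrees with $\varphi$ at $0$ and $1$ is at most $\varphi$ on $[0,1]$ and at least $\varphi$ at all nonnegative integers. This gives (a). Applying (a) to one summand at a time yields $\E\min\{n,Z\}\ge\psi(\E Z)$, where $\psi(\mu):=\E\min\{n,\Poi(\mu)\}$. Since $\psi'(\mu)=\Pr[\Poi(\mu)<n]$, the function $\psi$ is increasing and concave. Moreover, $\psi(0)=0$ and, by telescoping,
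\[
  n-\psi(n)=e^{-n}\sum_{i=0}^{n-1}(n-i)\frac{n^i}{i!}=\frac{e^{-n}n^n}{(n-1)!}=n\gamma_n .
\]
Hence $\psi(\mu)\ge\alpha\min\{n,\mu\}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $n$ be admissible, and let $\varepsilon>0$. There is a deterministic algorithm that returns a feasible solution of {\rm(P)} of cost at most
\[
  F(x^\star)+\gamma_nW(x^\star)+\varepsilon\qquad\text{for every }x^\star\in X .
\]
It uses $O(k^2N^2\log(2+kNB/\varepsilon))$ rounds, one linear program, and polynomially many further arithmetic operations. In particular, a cost of at most $\OPT+W(x^\star)/e+\varepsilon$, with $x^\star$ optimal, can be achieved on every instance.
\end{theorem}

\begin{proof}
Take the distributions $\lambda_t$ from Lemma~\ref{lem:relax}. Let $Z_{a,t}\in\{0,C_a/n\}$ be independent random variables with means $\bar y_{a,t}$; they exist because $n$ is admissible. Given states $x_1,\dots,x_t$, put
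\[
  \Phi_t:=\sum_{\ell\le t}f_\ell(x_\ell)+\sum_{\ell>t}\bar f_\ell
  -\sum_{j=(a,I)}w_j\,\E\min\Big\{C_a,\sum_{\ell\in I,\,\ell\le t}y_a(x_\ell)+\sum_{\ell\in I,\,\ell>t}Z_{a,\ell}\Big\}.
\]
Each expectation can be evaluated by convolution in $O(N^2)$ operations. For $t=1,\dots,N$, choose $x_t$ in the support of $\lambda_t$ such that $\Phi_t$ is minimal.

Suppose that $x_t$ were instead drawn from $\lambda_t$, independently of the $Z_{a,\ell}$. Then $f_t(x_t)$ has mean $\bar f_t$, and $y_a(x_t)\in[0,C_a/n]$ has the same mean as $Z_{a,t}$. Apply the first inequality of Lemma~\ref{lem:poisson}(a) to each term with $t\in I$, conditionally on the later variables. It shows that the mean of $\Phi_t$ is at most $\Phi_{t-1}$. Each term involves only one storage, so the dependence between the outputs of different plants plays no role. Our choice therefore satisfies $\Phi_t\le\Phi_{t-1}$.

By Lemma~\ref{lem:poisson}(b), scaled by $C_a/n$, the value $\Phi_0$ is at most the left-hand side of \eqref{eq:relax}. Consequently,
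\[
  F(x)=\Phi_N\le\Phi_0\le f(x^\star)-\alpha W(x^\star)+\varepsilon=F(x^\star)+\gamma_nW(x^\star)+\varepsilon .
\]
Corollary~\ref{cor:reform} turns $x$ into a feasible solution of (P) of this cost.
\end{proof}

The returned solution satisfies all nonlinear equations and storage bounds exactly. By Stirling's formula, its error is at most $\overline W/\sqrt{2\pi n}+\varepsilon$. For given price curves of bounded variation and bounded plant power, $\overline W$ stays bounded and $n$ grows as the time steps get shorter, so the first term tends to zero.

\begin{remark}
The proof covers two kinds of imperfect storages that are not modeled in \cite{PRSU}.

If at most $d_a\in(0,C_a]$ units may be discharged per step, define $y_a:=\min\{q_a,d_a\}$ and apply Lemma~\ref{lem:schedule} to these values. Theorem~\ref{thm:main} then holds with $n=\min_a\lfloor C_a/d_a\rfloor$.

Next, let the fill level follow $L_t=\beta L_{t-1}+S_t$ with $0<\beta\le1$ and any $L_0\in[0,C]$. Multiply the heat quantities of step $t$ by $\beta^{-t}$ and its price by $\beta^t$. This gives a perfect storage with nondecreasing capacities $C^{(0)}=L_0$ and $C^{(t)}=\beta^{-t}C$. The proof of Lemma~\ref{lem:schedule} applies with initial content $C^{(0)}$ and with $\sigma_\ell+C^{(\ell)}$ in place of $\sigma_\ell+C$. It yields the same formula, with capacity $C^{(i-1)}$ for $I=\{i,\dots,j\}$. After truncating the outputs at this value separately for each interval, the proof of Theorem~\ref{thm:main} gives the coefficient $1/e$.
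\end{remark}

\subsection{A Fixed Number of Storages}

For few storages, Lemma~\ref{lem:schedule} allows a standard discretization of the fill levels without any loss of feasibility.

\begin{theorem}\label{thm:few}
Let $\varepsilon>0$ and $P=\max\{1,\lceil B/\varepsilon\rceil\}$. A feasible solution of cost at most $\OPT+\varepsilon$ can be computed from at most $N(P+1)^k$ independent stationary problems and one shortest path problem in an acyclic graph with at most $(N+1)(P+1)^k$ nodes.
\end{theorem}

\begin{proof}
The nodes are the pairs $(t,L)$, where $0\le t\le N$ and each $L_a\in[0,C_a]$ is a multiple of $C_a/P$. The arc from $(t-1,L)$ to $(t,L')$ has length
\[
  \min\big\{f_t(x_t):x_t\in X_t,\ q_a(x_t)\ge(L_a-L'_a)^+\text{ for all }a\big\}+\sum_ac_{a,t}(L'_a-L_a),
\]
and it is absent if this problem is infeasible. By Lemma~\ref{lem:plant}, a path from $(0,(C_a)_a)$ to layer $N$ gives a feasible solution whose cost is the length of the path.

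Let $x^\star$ be optimal. Round each $y_a(x^\star_t)$ down to a multiple of $C_a/P$ and apply Lemma~\ref{lem:schedule} to the rounded values. The resulting schedules stay on the grid, and their revenue is at least $W(x^\star)-B/P$. They define a path of length at most $\OPT+\varepsilon$.
\end{proof}

\section{Limits of Time Decomposition}
\label{sec:limits}

We now show that Theorems~\ref{thm:main} and~\ref{thm:few} cannot be strengthened to exact optimality, and that $\gamma_n$ is the right coefficient. For this to be meaningful, the difficulty must come from the coupling and not from the single steps. We call an instance \emph{explicit} if it comes with a list of states for each $t$ that attains every value of $(f_t,(q_a)_{a:\,C_a>0})$ on $X_t$. All stationary problems of Section~\ref{sec:decomp} are then solved by scanning the lists.

\subsection{Networks with Prescribed Outputs}

\begin{lemma}\label{lem:gadget}
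Let $U$ be a finite set, let $Y_1,\dots,Y_N\subset\mathbb Q_{\ge0}^U$ be finite and nonempty, and let $\delta>0$ be rational. One can construct in polynomial time a network with a plant for each $u\in U$ and some auxiliary plants, all at leaves, such that
\[
  \big\{(q_u(x))_{u\in U}:x\in X_t\big\}=\{\delta\mathbf 1+y:y\in Y_t\}\qquad\text{for all }t\in[N].
\]
Only the demands depend on $t$. A state for each of these outputs can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\tau=0$, $\Tl=1$, and $\Tu_a=3$ for all heatings; up to scaling, these are $14$, $40$, and $92$ degrees Celsius. A \emph{switch} is a pipe with $\zeta=\kappa=\overline m=1$. For a switch, the left-hand side of \eqref{eq:loss} is nonnegative and the right-hand side is nonpositive. So if both ends have positive temperature, the switch carries exactly one unit of flow in one of the two directions, with pressure drop $1$ and outlet temperature $0$.

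\emph{Construction.} We describe the supply graph. Pipes other than switches have $\kappa=0$. Unless specified, they have $\zeta=1$ and a flow bound exceeding all flows used below. ``With a plant'' means that a plant is attached by a pipe of its own.
\begin{itemize}[itemsep=0ex,topsep=0.5ex]
\item For each $u\in U^+:=U\mathbin{\dot\cup}\{u',u''\}$ there is a \emph{junction} $u$ with demand $0$ and with a plant.
\item A node $z$ with demand $\delta|U^+|$ is joined to each junction by a pipe with $\overline m=\delta/2$.
\item For each $i\in[N]$ there is a \emph{hub} $o_i$. Let $K_i=4(|Y_i|+1)$. The hub is joined to $u'$ by a switch and to $u''$ by a pipe with $\zeta=(3K_i/4)^{-2}$.
\item For each $i\in[N]$ and $y\in Y_i$ there is an \emph{option} $v_{i,y}$ with demand $\|y\|_1+1$ and with a plant. It is joined to $o_i$ by a switch, and to each $u\in U$ with $y_u>0$ by a pipe with $\zeta=8/y_u^2$.
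\end{itemize}
For $0\le\nu\le|Y_i|$ let
\[
  H_i(\nu):=(K_i-2\nu)\Big(\frac{9K_i}{4(K_i-\nu)}-1\Big)>0 .
\]
This function is strictly decreasing, since $H_i'(\nu)=2-9K_i^2/(4(K_i-\nu)^2)<0$. The demand of $o_i$ is $H_i(1)$ in step $i$ and $H_i(0)$ in all other steps.

\emph{Only the listed outputs occur.} Let $x\in X_t$. By Lemma~\ref{lem:basic}(c), supply water has temperature at most $3$. The demand of $z$ can thus be met only if every junction has temperature $3$ and sends $\delta/2$ to $z$. So all junctions have the same pressure, which we normalize to $1$. By \eqref{eq:dem}, their demand arcs carry no flow.

Hubs and options have positive demand, hence temperature above $1$. Therefore every switch carries one unit of flow. None delivers to $u'$, since its cold water would make $T_{u'}<3$. Consequently, each hub $o_i$ has pressure $0$ and receives the flow $3K_i/4$ from $u''$. Each option has pressure $-1$ or $1$, according to whether its switch delivers to the option or to the hub. In the first case we call it \emph{selected}.

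Suppose that $\nu$ options of $o_i$ are selected. The total inflow of $o_i$ is
\[
  3K_i/4+1+(|Y_i|-\nu)=K_i-\nu ,
\]
and its temperature is $9K_i/(4(K_i-\nu))$. Its demand arc carries $K_i-2\nu$, so it consumes $H_i(\nu)$. By strict monotonicity, exactly one option in the network is selected, and it has the form $v_{t,y}$ with $y\in Y_t$.

By \eqref{eq:hyd}, junction $u\in U$ sends $y_u/2$ to $v_{t,y}$ and exchanges no water with other options. Its plant thus delivers the flow $(\delta+y_u)/2$ at temperature $3$. No supply pipe carries water out of $z$ or $v_{t,y}$. By Lemma~\ref{lem:basic}(a), their return nodes receive water only from their demand arcs, at temperature $1$. Only this water reaches plant $u$, through pipes without losses. Hence $q_u(x)=\delta+y_u$.

\emph{Every listed output occurs.} Given $y\in Y_t$, select $v_{t,y}$ and use the flows and pressures just described. All plants deliver water at temperature $3$, and those at the junctions supply the positive flows required by conservation. The plant of an unselected option $v_{i,y'}$ sends $1+(\|y'\|_1+1)/2$, which feeds its switch and meets its demand. The plant of $v_{t,y}$ sends $1$. This option then receives $\|y\|_1/2+1$ units at temperature $3$ and one unit at temperature $0$, so it consumes $\|y\|_1+1$, as required. The pressures at $z$ and at the plants are given by \eqref{eq:hyd}.

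In the return part, use the same flows and set $p_{v^R}=-p_{v^S}-\Pi$, with $\Pi$ so large that all pressure differences are at least $\underline{\Delta p}$. Shift all pressures to match the reference value. The return temperatures are determined along the acyclic flow and lie in $[0,1]$, so all heat productions are nonnegative. This is a state in $X_t$.
\end{proof}

\subsection{Optimality of the Guarantees}

In \emph{$n$-multi-coverage allocation}, we are given a finite set $U_0$ with rational weights $\omega_u>0$ and nonempty families $\mathcal A_1,\dots,\mathcal A_N$ of subsets of $U_0$. We have to choose $A_t\in\mathcal A_t$ for each $t$ so as to maximize
\[
  \cov:=\sum_{u\in U_0}\omega_u\min\big\{n,\ |\{t:u\in A_t\}|\big\}.
\]
For every fixed $n\ge1$ and $\eta>0$, it is NP-hard to approximate this problem within the factor $1-\gamma_n+\eta$. This is \cite[Theorem~6]{BFF} for the function $\varphi(i)=\min\{i,n\}$.

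\begin{theorem}\label{thm:hard}
The following holds for explicit instances that satisfy both Assumption~\ref{ass} and {\rm\cite[Assumption~7]{PRSU}}, even if all prices are constant in time.
\begin{enumerate}[(a),itemsep=0ex,topsep=0.5ex]
\item Computing $\OPT$ is NP-hard with one storage of positive capacity.
\item Deciding whether $\OPT=0$ is NP-hard with two storages of positive capacity. If production bounds may be added at their heatings, deciding feasibility is NP-hard.
\item Fix $n\ge1$ and $0<\eta<\gamma_n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on all instances for which $n$ is admissible, a feasible solution of cost at most $\OPT+(\gamma_n-\eta)W(x^\star)$ for some optimal $x^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:gadget} with identical pumps and free electricity. The auxiliary plants get price $0$ and capacity $0$. The cost $f_t$ then depends only on $(q_u)_{u\in U}$, so the instances are explicit. For a constant positive price, $[N]$ is the only price interval, and its weight is the price.

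(a) Take an instance $b_1,\dots,b_N$ of the NP-complete problem \textsc{Partition} \cite{GJ}, with total $2K$. Let $U=\{1,2\}$, $\delta=1$, and $Y_t=\{(b_t,0),(0,b_t)\}$. Denote by $\Sigma$ the sum of the $b_t$ assigned to plant~1. With prices $2$ and $1$ and capacities $K+N$ and $0$,
\[
  F=2(\Sigma-K)^++(2K-\Sigma)+N=K+N+|\Sigma-K| .
\]
Hence $\OPT=K+N$ exactly if a partition exists.

(b) Give both plants price $1$ and capacity $K+N$. Then $F=|\Sigma-K|$. If the production of both heatings is bounded by $0$, exactly the solutions of cost $0$ remain feasible.

(c) We may assume that $\eta$ is rational. Take an instance of $n$-multi-coverage allocation with optimum $\cov^\star$, and let $\Omega=\omega(U_0)$. After deleting the elements that lie in no set, we have $\cov^\star\ge\Omega/|U_0|$. Put
\[
  U=U_0\mathbin{\dot\cup}\{0\},\qquad \delta=\frac{\eta}{2(n+N)|U_0|}.
\]
For each $A\in\mathcal A_t$, let $Y_t$ contain the incidence vector of $A$, extended by the entry $y_0=\Omega-\omega(A)$. Plant $u\in U_0$ has price $\omega_u$ and capacity $n(1+\delta)$. Plant $0$ has price $1$ and capacity $0$. Since $q_u\le1+\delta$ for $u\in U_0$, the number $n$ is admissible.

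Every state in $X_t$ has the same cost $f_t=\Omega+\delta(\Omega+1)$, so minimizing $F$ means maximizing $W$. If $x$ corresponds to the sets $A_1,\dots,A_N$, then
\[
  W(x)=\sum_{u\in U_0}\omega_u\min\big\{n+n\delta,\ |\{t:u\in A_t\}|+N\delta\big\}.
\]
Therefore
\[
  \cov(x)\le W(x)\le\cov(x)+(n+N)\delta\,\Omega\le\cov(x)+\tfrac\eta2\cov^\star .
\]
Suppose that we are given a solution as in (c). By Lemmas~\ref{lem:plant} and~\ref{lem:schedule}, it yields $x\in X$ with $F(x)\le F(x^\star)+(\gamma_n-\eta)W(x^\star)$. The sets $A_t$ can be read from the flow directions of the switches. As $f$ is constant,
\[
  W(x)\ge(1-\gamma_n+\eta)W(x^\star)\ge(1-\gamma_n+\eta)\cov^\star .
\]
Hence $\cov(x)\ge(1-\gamma_n+\eta/2)\cov^\star$, which is NP-hard to achieve.
\end{proof}

By part (b), no finite approximation ratio relative to $\OPT$ is possible unless $\mathrm P=\mathrm{NP}$. This is why we measure the error against the storage revenue. Part (b) also concerns a challenge raised in \cite{PRSU}, namely storages outside their assumptions: once heatings are restricted, no efficient decomposition can even guarantee feasibility in general.

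\section{Conclusion}
\label{sec:concl}

For storages parallel to unrestricted heatings, we have determined the worst-case accuracy of efficient time decomposition. Adjusting the heat prices limits the loss to the fraction $\gamma_n$ of the storage revenue, and no smaller fraction can be guaranteed unless $\mathrm P=\mathrm{NP}$. One round is exact under the conditions of Theorem~\ref{thm:exact}, and any additive accuracy can be reached for a fixed number of storages.

Our results are theoretical. They count calls to a global stationary solver, and we have not tested how many rounds real networks need. The lower bounds use meshed networks with pipes that operate at the extreme of the loss law \eqref{eq:loss}. Whether trees or networks with small losses admit better guarantees remains open.

\end{document}
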